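# Analysis of Weight Decay for Gradient Approximation by Deep Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of gradients from noisy function values by networks of arbitrary depth and width that are trained with weight decay. For a class of activation functions containing ReLU and tanh, and for input densities of bounded variation, we prove a sharp interpolation inequality for the gradient of a network. Its constant is independent of depth and width and, for Gaussian inputs, of the dimension. For targets that can be approximated with bounded weight decay, it yields the optimal rate $\delta^{1/3}$ in the noise level $\delta$, up to depths of order $\delta^{-2}$. For ReLU networks on the cube, and nonconstant targets $f$ that are limits of networks of fixed depth and bounded norm, we find the depth beyond which no choice of the regularization parameter gives convergence. It is asymptotically $\operatorname{Var}(f)\,\delta^{-2}|\log\delta|$.

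We also treat $N$ noisy samples with Gaussian inputs in $\mathbb R^d$. At every fixed depth, the gradient of a network of bounded norm can be estimated with error $(d/N)^{1/10}$, up to logarithms. For ReLU networks with at least two hidden layers this is optimal when $d$ is large and $d\le N\le d^2$, whereas one hidden layer allows the rate $(d/N)^{1/6}$.

**Key Words:** Ill-posed problems, deep neural networks, weight decay, numerical differentiation, Kato's inequality, minimax rates.

**AMS Subject Classifications:** 65J20, 68T07, 62G08.

## 1. Introduction

We consider the problem of recovering the gradient of a function $f$ on $\mathbb R^d$ from data $f^\delta$ with

$$\|f-f^\delta\|\le\delta .\tag{1.1}$$

Here $\|\cdot\|$ is the norm of $L^2(\mu)$ for a probability measure $\mu$, e.g., the uniform distribution on a domain $\Omega$. The approximating functions are *feed-forward networks with $L\ge1$ hidden layers*,

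$$f_\theta(x)=W_{L+1}\,\sigma\big(W_L\cdots\sigma(W_1x+b_1)\cdots+b_L\big)+b_{L+1}.\tag{1.2}$$

*Regularization by weight decay* selects the parameters $\theta=(W_l,b_l)_l$ by minimizing

$$J(\theta):=\|f_\theta-f^\delta\|^2+\beta S(\theta),\qquad S(\theta):=\sum_{l=1}^{L+1}\big(|W_l|^2-1\big),\tag{1.3}$$

where $|\cdot|$ denotes the Euclidean or Frobenius norm. The biases are not penalized. Subtracting $1$ in each layer does not change the minimizers, but it makes different depths comparable. Since (1.3) contains no derivative of $f_\theta$, it is not evident that it controls the error in $\nabla f_\theta$.

Burger and Neubauer [5] analysed this question for one hidden layer of $n$ units that are bounded in $H^m(\Omega)$, with a penalty on the outer weights. They proved weak convergence in $H^m(\Omega)$ and the rate $(\delta+n^{-1/2})^{1-s/m}$ in $H^s(\Omega)$ for $s<m$. Related results for powers of the ReLU function $t_+=\max\{t,0\}$ are given in [12, 13]. The ReLU itself corresponds to $m=1$, so this estimate gives no rate for the gradient. For deep networks with bounded weights there are approximation results in Sobolev norms [14] and bounds on complexity and entropy (cf. e.g. [9, 16]). These do not estimate the gradient of a network fitted to function values.

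The purpose of this paper is a sharp theory for all depths. In Section 2 we show that a bound on $S$ makes differentiation Hölder stable with exponent $1/3$, uniformly in depth and width. In Section 3 we derive the rate $\delta^{1/3}$ for (1.3) and determine its critical depth for ReLU networks on the cube. Section 4 treats sampled data. In Section 5 we prove that the resulting exponents are optimal for Gaussian inputs, and that the optimal exponent under random noise drops when a second hidden layer is added. We do not address the cost of the minimization.

Two earlier results are close to our first step. Delalande and Mérigot [7] obtained an inequality with exponent $1/3$ for differences of convex Lipschitz functions. It applies to ReLU networks on convex domains, with a dimension-dependent constant. Our argument rests instead on a form of Kato's inequality (cf. Brezis and Ponce [4]), which can be passed through every layer without loss.

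We work under three assumptions.

**(A1)** The measure $\mu$ has a density and finite second moments, and
$$\kappa:=\sup_{|a|\le1,\ \varphi\in\Phi}\int a\cdot\nabla\varphi\,d\mu<\infty,$$
where $\Phi$ is the set of Lipschitz functions $\varphi:\mathbb R^d\to[0,1]$.

**(A2)** The activation $\sigma$ is Lipschitz, and $\sigma'=\sigma_1-\sigma_2$ a.e. with nondecreasing functions $\sigma_1,\sigma_2:\mathbb R\to[0,1]$.

For the third assumption we need a variant of the multi-layer variation classes of [8, 16]. For an interval $I$, possibly empty or unbounded, put $T_I(t):=\int_0^t1_I(u)\,du$. Let $K_0(R)$ consist of the functions $a\cdot x+b$ with $|a|\le R$ and $b\in\mathbb R$. Let $K_{l+1}(R)$ be the closure of

$$\Big\{b+\sum_{i=1}^n c_iT_{I_i}(g_i):\ n\in\mathbb N,\ b\in\mathbb R,\ \sum_i|c_i|\le1,\ g_i\in K_l(R)\Big\},$$

and let $K_\infty(R)$ be the closure of $\bigcup_lK_l(R)$. Closures and limits of functions always refer to locally uniform convergence. These sets are convex and symmetric, increase with $l$, and consist of $R$-Lipschitz functions. Moreover, $K_l(R)=RK_l(1)$ for $R>0$, and hence $K_l(R)+K_l(R')\subset K_l(R+R')$.

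**(A3)** For some $B,\eta\ge0$ we have $f\in K_\infty(e^{B/2})$, and the set $\Theta$ of admissible parameters contains a $\theta^*$ with $S(\theta^*)\le B$ and $\|f-f_{\theta^*}\|\le\eta$.

Examples are given in Remarks 2.2 and 3.2. We write $\operatorname{Var}$ for the variance under $\mu$, and $\rho^2$ for the largest eigenvalue of the covariance matrix of $\mu$. All our upper bounds for deep networks rest on the following theorem.

**Theorem 1.1.** *Let (A1) hold and let $g\in K_\infty(R)$. Then $\operatorname{Var}g\le\rho^2R^2$,*

$$\int_{\{u\le g\le v\}}|\nabla g|^2\,d\mu\le\kappa R\,(v-u)\qquad\text{for all }u<v,\tag{1.4}$$

*and*

$$\|\nabla g\|^3\le\sqrt{12}\,\kappa R^2\,\|g\| .\tag{1.5}$$

*Proof.* For Lipschitz functions $g$ define
$$[g]:=\sup_{\varphi\in\Phi}\int\nabla g\cdot\nabla\varphi\,d\mu .$$
Since $\Phi$ is invariant under $\varphi\mapsto1-\varphi$, this is a seminorm, possibly infinite. It vanishes on constants and is at most $\kappa R$ on $K_0(R)$. It is lower semicontinuous along convergent sequences of $R$-Lipschitz functions, because their gradients converge weakly-$*$ in $L^\infty$.

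We claim that

$$[T_I(g)]\le[g].\tag{1.6}$$

By lower semicontinuity it suffices to consider a bounded interval $I=(u,v)$. Choose nondecreasing, piecewise linear, continuous functions $p_k,q_k:\mathbb R\to[0,1]$ that converge pointwise to $1_{(u,\infty)}$ and $1_{[v,\infty)}$, respectively. For $\varphi\in\Phi$, the function
$$\psi_k:=\varphi\,p_k(g)+(1-\varphi)\,q_k(g)$$
belongs to $\Phi$. Almost everywhere,
$$\nabla g\cdot\nabla\psi_k=(p_k-q_k)(g)\,\nabla g\cdot\nabla\varphi+\big(\varphi p_k'(g)+(1-\varphi)q_k'(g)\big)|\nabla g|^2 .$$
The last term is nonnegative. Integration and dominated convergence therefore give $\int1_I(g)\nabla g\cdot\nabla\varphi\,d\mu\le[g]$, which is (1.6).

Induction over the layers now shows that $[g]\le\kappa R$ on $K_\infty(R)$. The same induction applies to the seminorm $(\operatorname{Var}g)^{1/2}$, which does not increase under composition with a $1$-Lipschitz function. This proves the first assertion.

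The test function $\varphi=\min\{1,(g-u)_+/(v-u)\}$ gives (1.4), since $\nabla g=0$ a.e. on each level set of $g$. Finally, put $E:=\|\nabla g\|^2$. By (1.4),
$$R^2\|g\|^2\ge\int g^2|\nabla g|^2d\mu=\int_0^\infty2t\int_{\{|g|>t\}}|\nabla g|^2d\mu\,dt\ge\int_0^\infty2t\,(E-2\kappa Rt)_+\,dt=\frac{E^3}{12\kappa^2R^2}.$$
This is (1.5). ∎

## 2. Output smoothing by weight decay

We now apply Theorem 1.1 to the networks (1.2). Put $\Pi(\theta):=\prod_l|W_l|$. The inequality $t\le e^{t-1}$ shows that

$$\Pi(\theta)^2\le e^{S(\theta)}.\tag{2.1}$$

**Proposition 2.1.** *Under (A2) we have $f_\theta\in K_L(\Pi(\theta))$. If (A1) also holds, then any two networks with $S(\theta),S(\theta')\le B$, of arbitrary depths and widths, satisfy*

$$\|\nabla f_\theta-\nabla f_{\theta'}\|^3\le8\sqrt3\,\kappa e^B\,\|f_\theta-f_{\theta'}\| .\tag{2.2}$$

*Proof.* Each $\sigma_i$ is the uniform limit of $k^{-1}\sum_{j=1}^k1_{\{\sigma_i\ge j/k\}}$. Up to sign, the difference $1_{\{\sigma_1\ge j/k\}}-1_{\{\sigma_2\ge j/k\}}$ is the indicator of an interval. Thus $\sigma-\sigma(0)$ is a limit of convex combinations of functions $\pm T_I$. Consequently, $g\in K_l(R)$ implies $\sigma(g)\in K_{l+1}(R)$.

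Suppose that the input of unit $j$ in layer $l$ belongs to $K_{l-1}(r_j)$. For $l=1$ this holds with $|r|=|W_1|$. The corresponding numbers in the next layer can be taken as $r_i'=\sum_j|(W_{l+1})_{ij}|\,r_j$, so that $|r'|\le|W_{l+1}||r|$. This proves the first assertion. For (2.2), apply (1.5) to $f_\theta-f_{\theta'}\in K_\infty(2e^{B/2})$. ∎

**Remark 2.2.** Assumption (A1) holds for every density of bounded variation with finite second moments. For the standard Gaussian measure, integration by parts gives $\kappa\le(2\pi)^{-1/2}$, and $\rho=1$. For the uniform distribution on a convex body, integration along chords bounds $\kappa$ by the largest volume of a hyperplane projection, divided by the volume of the body. Hence $\kappa\le\sqrt d$ on the unit cube and $\kappa\le\pi^{-1/2}$ on the ball of radius $\sqrt d$.

Assumption (A2) holds whenever $\sigma'$ has values in $[0,1]$ and is monotone or first increases and then decreases: take $\sigma_1(t)=\sup_{u\le t}\sigma'(u)$. This covers ReLU, leaky ReLU, softplus, tanh and the logistic function. Any activation whose derivative has bounded variation satisfies (A2) after division by a constant $c_\sigma$. In that case $\Pi$ has to be replaced by $c_\sigma^L\Pi$.

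A Lipschitz constant of $1$ alone is not sufficient. For $\sigma(t)=|t|$, a chain of single units with $S=0$ produces a sawtooth on $(0,1)$ with slopes $\pm1$ and height $2^{-L}$.

**Example 2.3.** Let $\Omega=(0,1)$. Equality holds in (1.5) for $g(x)=x-\frac12$, so the constant is optimal.

The function $(h-x)_+$, $0<h<1$, is a ReLU network with $S=0$ at every depth. Its norm is $(h^3/3)^{1/2}$, and its derivative has norm $h^{1/2}$. For $h^3=3\delta^2$ the data $f^\delta=0$ are compatible both with this function and with zero. Hence no method has a worst-case rate better than $\delta^{1/3}$ on such networks.

If the depth is unrestricted, even an analytic activation does not improve the exponent. Let $g_L$ be the $L$-fold iterate of tanh, for which $S=0$, and put $h=L^{-1/2}$. The function $c(t)=\coth^2t-t^{-2}$ increases from $2/3$ to $1$ on $(0,\infty)$, and
$$g_L(x)^{-2}=x^{-2}+\sum_{l=0}^{L-1}c(g_l(x)).$$
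It follows that $g_L\le2h$, that $g_L(h)\ge h/\sqrt2$, and that $0\le g_L(x)^{-2}-g_L(1)^{-2}\le x^{-2}$. Therefore $0\le g_L(1)-g_L(x)\le C\min\{h,h^3x^{-2}\}$. We obtain $\|g_L-g_L(1)\|\le Ch^{3/2}$, whereas $\|g_L'\|^2\ge g_L(h)^2/h\ge h/2$.

## 3. Regularization by weight decay

Since the infimum of (1.3) need not be attained, we call $\theta\in\Theta$ a *regularized solution* for $\beta>0$ if

$$J(\theta)\le\inf_\Theta J+\beta .\tag{3.1}$$

Such solutions exist because $S\ge-(L+1)$.

**Theorem 3.1.** *Let (1.1) and (A1)–(A3) hold, and let $V:=\operatorname{Var}f>0$. If*

$$(\delta+\eta)^2\le\beta\le\frac V{16(L+B+3)},\tag{3.2}$$

*then every regularized solution satisfies*
$$\|f_\theta-f\|\le C\beta^{1/2},\qquad\|\nabla f_\theta-\nabla f\|\le C\beta^{1/6},$$
*where $C$ depends only on $\kappa$, $B$ and $\rho^2/V$.*

*Moreover, without any restriction on $L$, every network with $S(\theta)\le B+1$ and $\|f_\theta-f^\delta\|\le\delta+\eta$ satisfies $\|\nabla f_\theta-\nabla f\|\le C(\delta+\eta)^{1/3}$.*

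*Proof.* Comparison with $\theta^*$ yields

$$\|f_\theta-f^\delta\|^2+\beta S(\theta)\le\beta(B+2).\tag{3.3}$$

In particular, $S(\theta)\le B+2$. From $S(\theta)\ge-(L+1)$ and (3.2) we obtain $\|f_\theta-f^\delta\|\le\sqrt V/4$ and $\delta\le\sqrt V/4$. Hence $\operatorname{Var}f_\theta\ge V/4$. On the other hand, Theorem 1.1, Proposition 2.1 and (2.1) give

$$e^{S(\theta)}\ge\rho^{-2}\operatorname{Var}f_\theta .\tag{3.4}$$

Inserting this into (3.3), we find
$$\|f_\theta-f^\delta\|^2\le\beta\big(B+2+\log(4\rho^2/V)\big),$$
which implies the first estimate. Both gradient estimates follow from (1.5), since in both cases $f_\theta-f\in K_\infty(2e^{1+B/2})$. ∎

**Remark 3.2.** Let $\mu$ have bounded support, let $\sigma$ be the ReLU, and suppose that $f$ has the representation used in [5],
$$f(x)=\int_Ph(a,b)\,\sigma(a\cdot x+b)\,d(a,b),\qquad\int_P|h|\,|a|\le R,$$
with $P$ compact and $h\in L^1(P)$. Maurey's sampling argument (cf. [2]), applied to the centered units, gives a network with $n$ units, $\sum_j|c_j||a_j|\le R$, and error at most $R\rho n^{-1/2}$. Rescaling the units makes $|W_1|^2=|W_2|^2\le R$. Further layers with one unit, weight $1$ and a large bias pass the output on unchanged.

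Thus (A3) holds at every depth with $B=2R$ and $\eta=R\rho n^{-1/2}$. The choice $\beta=(\delta+\eta)^2$ gives
$$\|\nabla f_\theta-\nabla f\|=\mathcal O\big((\delta+n^{-1/2})^{1/3}\big),$$
uniformly over the depths allowed by (3.2).

The last part of Theorem 3.1 shows that minimizing $S$ under a residual constraint works at all depths. For the penalized problem a restriction on $L$ is necessary: a large $\beta$ makes the network collapse to a constant, while a small $\beta$ makes it fit the noise. Collapse under weight decay is known for deep linear networks [18], and the large-depth expansion of the penalty used below is related to [10]. The next theorem locates the depth at which no suitable $\beta$ remains.

**Theorem 3.3.** *Let $\mu$ be uniform on $(0,1)^d$, and let $\sigma$ be the ReLU. Let $f$ be a limit of networks with $L_0$ hidden layers and bounded $\Pi$, and suppose $V=\operatorname{Var}f>0$. Let $\Theta$ consist of all networks, of any widths, with $L=L(\delta)\ge L_0$ hidden layers, where*
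$$\frac{L\,\delta^2}{V\,|\log\delta|}\to\lambda\in[0,\infty]\qquad\text{as }\delta\to0 .$$

*(a) If $\lambda<\lambda_1<1$ and $\beta=\delta^2/(\lambda_1|\log\delta|)$, then for all data with (1.1) and all regularized solutions,*
$$\|\nabla f_\theta-\nabla f\|=\mathcal O\big(\delta^{(1-\lambda_1)/3}\big).$$

*(b) If $0<\lambda_0<\lambda$ and $\lambda_0\le1$, then there is $c>0$ with the following property. For every small $\delta$ there are data with (1.1) such that, for all $\beta>0$ and all regularized solutions,*
$$\|\nabla f_\theta-\nabla f\|\ge c\,\delta^{(1-\lambda_0)/3}.$$

*In particular, the optimal exponent is $(1-\lambda)/3$ for $0<\lambda<1$, and no parameter choice gives convergence of the gradients for $\lambda>1$.*

*Proof.* Constants may depend on $f$ and $d$. We use two operations on ReLU networks. As in Remark 3.2, we can append layers without changing $\Pi$ or the function on the cube. By homogeneity, we can also multiply the layers by positive factors with product $1$, adjusting the biases.

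(a) Normalizing all layers but one shows that $f$ is approximated arbitrarily well at depth $L$ with $S\le C$. Therefore
$$\|f_\theta-f^\delta\|^2+\beta S(\theta)\le\delta^2+C\beta .$$
By (2.1) this implies $\Pi(\theta)^2\le C\delta^{-\lambda_1}$. Since $S(\theta)\ge-(L+1)$, it also implies
$$\|f_\theta-f^\delta\|^2\le(\lambda/\lambda_1)V+o(1).$$
As $\lambda<\lambda_1$, the variance of $f_\theta$ stays bounded away from zero. By (3.4) we have $S(\theta)\ge-C$, and consequently $\|f_\theta-f\|\le C\delta$. Now (1.5) gives $\|\nabla f_\theta-\nabla f\|^3\le C\delta^{1-\lambda_1}$.

(b) Fix a continuous piecewise linear function $w$ with finitely many pieces, supported in $[0,1]$, with $\int w=0$ and $\int w^2=1$. Set
$$\Lambda:=\delta^{-\lambda_0/2},\qquad h:=(\delta/\Lambda)^{2/3},\qquad u(x):=\Lambda h\,w(x_1/h),\qquad f^\delta:=f+u .$$
Then $\|u\|=\delta$, and $u$ is a network with one hidden layer and $\Pi\le C\Lambda$.

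Extend this network to depth $L_0$. Place it in parallel with a network approximating $f$, after normalizing all but the last layer in both. The sum has $\Pi\le C\Lambda$. Extending it to depth $L$ and equalizing the norms of the layers gives
$$S\le(L+1)\big((C\Lambda)^{2/(L+1)}-1\big)\le\lambda_0|\log\delta|+C',$$
because $(\log\Lambda)^2/L\to0$. Hence every regularized solution satisfies

$$J(\theta)\le\beta\big(\lambda_0|\log\delta|+C\big).\tag{3.5}$$

We may assume that $e:=f_\theta-f$ satisfies $\|\nabla e\|\le\frac12\|\nabla f\|$, since otherwise there is nothing to prove. Then $\Pi(\theta)\ge\|\nabla f_\theta\|\ge\frac12\|\nabla f\|>0$, and so $S(\theta)\ge-C$. Comparison with the best constant network, whose weights are all zero, gives
$$-C\beta\le J(\theta)\le\operatorname{Var}f^\delta-\beta L .$$
Thus $\beta\le(V+o(1))/L$. Together with (3.5) this yields, for small $\delta$,
$$\|e-u\|^2\le\beta\big(\lambda_0|\log\delta|+C\big)\le(1-\tau)\delta^2,\qquad\tau:=\tfrac12(1-\lambda_0/\lambda)>0.$$
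Expanding the square, we get $\langle e,u\rangle\ge\tau\delta^2/2$.

The primitive $U$ of $u$ with respect to $x_1$ vanishes at $x_1=0$ and $x_1=1$, and $\|U\|\le h\delta$. Integration by parts gives $\langle e,u\rangle\le h\delta\|\nabla e\|$. Hence
$$\|\nabla e\|\ge\frac{\tau\delta}{2h}=\frac\tau2\,\delta^{(1-\lambda_0)/3}.\qquad∎$$

## 4. Regularization from sampled data

Suppose now that only $N\ge3$ values

$$y_i=f(x_i)+\zeta_i+s\xi_i,\qquad\frac1N\sum_{i=1}^N\zeta_i^2\le\delta^2,\tag{4.1}$$

are known. The points $x_i\sim\mu$ and the standard normal variables $\xi_i$ are all independent, and $s\ge0$. The errors $\zeta_i$ may depend on them arbitrarily. We write $\mu_N$ for the empirical measure of the $x_i$, and fix $D\ge1$ with $\mu(|x|>D)\le N^{-2}$.

By (1.4), a function in $K_L(R)$ has a small gradient as soon as the set on which it exceeds a small level has small measure. We therefore count level sets. The first lemma adapts the argument of Golowich, Rakhlin and Shamir [9] to unrestricted biases.

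**Lemma 4.1.** *Let $z_1,\dots,z_m$, $m\le2N$, be points with $|z_i|\le D$, and let $h>0$. There is a family $\mathcal A$ of subsets of $\{1,\dots,m\}$ with*
$$\log|\mathcal A|\le H(R,h):=C_0\big(1+R^2D^2L/h^2\big)\log^3(NL)$$
*such that for every $g\in K_L(R)$ some $A\in\mathcal A$ satisfies*

$$\{i:g(z_i)>2h\}\subset A\subset\{i:g(z_i)\ge h\}.\tag{4.2}$$

*Here $C_0\ge1$ is an absolute constant.*

*Proof.* Let $K_l^0:=\{g\in K_l(1):g(0)=0\}$. For any $k$ of the points and independent random signs $\varepsilon_i$, put $Z_l:=\sup_{g\in K_l^0}\sum_i\varepsilon_ig(z_i)$. Since $T_I(t+b)-T_I(b)=T_{I-b}(t)$, convexity gives
$$Z_{l+1}=\sup_{\pm,\ I,\ g\in K_l^0}\ \pm\sum_i\varepsilon_iT_I(g(z_i)).$$
As $|g(z_i)|\le D$, we may assume $I\subset[-D,D]$. Rounding its endpoints to a grid of mesh $D/(kL)$ changes the sum by at most $D/L$. This leaves at most $Q=2(2kL+1)^2$ functions $\pm T_I$.

The contraction principle [11, proof of Theorem 4.12] states that, for $\alpha>0$, the quantity $\mathbb E\exp(\alpha\sup_v\sum_i\varepsilon_iv_i)$ does not increase when a fixed $1$-Lipschitz function vanishing at zero is applied to all coordinates $v_i$. Hence
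$$\mathbb Ee^{\alpha Z_{l+1}}\le Qe^{\alpha D/L}\,\mathbb Ee^{\alpha Z_l}.$$
For $Z_0=|\sum_i\varepsilon_iz_i|$, the bounded differences inequality gives $\mathbb Ee^{\alpha Z_0}\le\exp(\alpha D\sqrt k+\alpha^2kD^2/2)$. Iterating, applying Jensen's inequality and optimizing $\alpha$, we obtain

$$\mathbb EZ_L\le CD\sqrt{kL\log(NL)}.\tag{4.3}$$

The $k$ points are called $\gamma$-shattered by $RK_L^0$ if there are levels $t_i$ such that every sign vector satisfies $\varepsilon_i(g(z_i)-t_i)\ge\gamma$, for all $i$, with some $g$ in this class. In that case $k\gamma\le R\,\mathbb EZ_L$, so that
$$k\le CR^2D^2L\log(NL)/\gamma^2.$$
By [1, Lemma 3.5], a subset of $[-b,b]^m$ that $\gamma$-shatters at most $k$ coordinates has a $4\gamma$-net in the maximum norm whose cardinality has logarithm at most $C(k+1)\log^2(2+mb/\gamma)$. We use this with $b=RD$ and $\gamma=h/16$. We may assume $RD/h\le\sqrt m$, since otherwise the family of all subsets proves the lemma.

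Let $\mathcal A$ consist of all superlevel sets of the vectors $v$ in the net. There are at most $m+1$ for each $v$, which gives the stated bound. If $v$ is within $h/4$ of $(g(z_i)-g(0))_i$, then $A=\{i:v_i+g(0)>3h/2\}$ satisfies (4.2). ∎

The next step is the usual symmetrization for margin bounds (cf. [3]).

**Lemma 4.2.** *Fix $h>0$. With probability at least $1-6/N$, all $g\in K_L(R)$ satisfy*
$$\mu(g>2h)\le6\mu_N(g\ge h)+32H(R,h)/N .$$

*Proof.* Write $H=H(R,h)$. Suppose that some $g$ violates the inequality, and draw an independent second sample of size $N$. By Chebyshev's inequality, with probability at least $1/2$ it has at least $N\mu(g>2h)/2$ points in $\{g>2h\}$.

Except with probability $2/N$, all $2N$ points lie in the ball of radius $D$, and Lemma 4.1 applies to them. The set $A$ belonging to $g$ then has $n_1$ points in the first sample and $n_2$ in the second, with $n_2>3n_1+16H$. In particular, $|A|>16H$ and $n_2-n_1>|A|/2$.

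Condition on the unordered pairs formed by the $i$-th points of the two samples, and order each pair at random. For a fixed $A$, the difference $n_2-n_1$ is a sum of at most $|A|$ independent signs. By Hoeffding's inequality, the last event has probability at most $e^{-|A|/8}\le e^{-2H}$. A violation therefore has probability at most $2(e^{-H}+2/N)\le6/N$. ∎

We now define a discrepancy principle in the spirit of the multiresolution criteria of [6]. Put
$$\Gamma:=\frac{D^2L\log^3(NL)}N,\qquad h:=\delta^{2/3}+\Gamma^{1/3}+(s^2\Gamma)^{1/5},\qquad H:=H(2R,h).$$
Let $\mathcal A$ be the family of Lemma 4.1 for $K_L(2R)$ and the sample points; take it to be empty if some $|x_i|>D$. We call a function $g$ *compatible* with the data if

$$\Big|\sum_{i\in A}\big(g(x_i)-y_i\big)\Big|\le2\sqrt{|A|}\,\big(\delta\sqrt N+s\sqrt H\big)\qquad\text{for all }A\in\mathcal A .\tag{4.4}$$

**Theorem 4.3.** *Let (A1) and (4.1) hold, and let $f\in K_L(R)$. With probability at least $1-9/N$, the function $f$ is compatible, and every compatible $g\in K_L(R)$ satisfies*

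$$\|\nabla g-\nabla f\|\le C\big(\delta^{1/3}+\Gamma^{1/6}+(s^2\Gamma)^{1/10}\big),\tag{4.5}$$

*where $C$ depends only on $\kappa$ and $R$.*

*Proof.* Except with probability $1/N$, all $|x_i|\le D$. Given the points, the inequalities $|\sum_{i\in A}\xi_i|\le2\sqrt{|A|H}$ hold for all $A\in\mathcal A$, except with probability $2e^{-H}\le2/N$. By the Cauchy–Schwarz inequality, $f$ is then compatible. We assume in addition the conclusion of Lemma 4.2 for $2R$ and $3h$.

Let $e:=g-f\in K_L(2R)$. Since $|\nabla e|\le2R$, we may assume $h\le1$, so that $H/N\le C\Gamma/h^2$. For the set $A$ associated with $e$ by (4.2),
$$h|A|\le\sum_{i\in A}e(x_i)\le4\sqrt{|A|}\,\big(\delta\sqrt N+s\sqrt H\big).$$
The same argument applies to $-e$. Hence
$$\mu_N(|e|\ge3h)\le C\big(\delta^2h^{-2}+s^2\Gamma h^{-4}\big).$$
Using (1.4) on $\{|e|\le6h\}$ and Lemma 4.2 on the complement, we conclude that
$$\|\nabla e\|^2\le24\kappa Rh+4R^2\mu(|e|>6h)\le C\Big(h+\frac{\delta^2+\Gamma}{h^2}+\frac{s^2\Gamma}{h^4}\Big)\le Ch .\qquad∎$$

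**Remark 4.4.** Let (A2) hold and let $f$ be a network with $S\le B$. Then (4.5), with $R=e^{(B+1)/2}$, applies to any network that minimizes $S$, up to $1$, among the compatible networks of the same architecture. For $s=0$ one can replace (4.4) by the ordinary constraint $N^{-1}\sum_i(f_\theta(x_i)-y_i)^2\le\delta^2$, which implies it. For $s>0$ we do not claim that least squares attains (4.5).

## 5. Application to Gaussian inputs

In this section $\mu$ is the standard Gaussian measure and $\sigma$ is the ReLU. Let $\mathcal F_L\subset K_L(1)$ be the closure of the networks with $L$ hidden layers, arbitrary widths and $S\le0$. By homogeneity, one may equivalently require $\Pi\le1$.

Let $E_L$ be the infimum of all $\epsilon$ for which some estimator recovers $\nabla f$ from (4.1) within $\epsilon$ in $L^2(\mu)$, with probability at least $0.9$, for every $f\in\mathcal F_L$ and all admissible errors $\zeta_i$. Theorem 4.3 applies with $D=\sqrt d+2\sqrt{\log N}$ and an absolute constant. We show that each of its three terms is necessary.

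**Theorem 5.1.** *There are absolute constants $c,C,d_0>0$ with the following property. Let $L\ge2$, $d_0\le d\le N\le d^2$, $0\le\delta\le1$ and $1/N\le s\le1$, and put*
$$r:=\delta^{1/3}+\Big(\frac dN\Big)^{1/6}+\Big(\frac{s^2d}N\Big)^{1/10}.$$
*Then*
$$c\,r\,(\log N)^{-1/3}\le E_L\le C\,r\,\big(L\log^3(NL)\big)^{1/6}.$$

*Proof.* The upper bound follows from (4.5). For the lower bound write $x=(t,z)\in\mathbb R\times\mathbb R^m$ with $m=d-1$, and set

$$f_G(t,z):=\tfrac15\big(G(z)-|t|\big)_+ .\tag{5.1}$$

Call $G$ *admissible* if it is a limit of functions $b+\sum_jc_j(a_j\cdot z+b_j)_+$ with $\sum_j|c_j||a_j|\le3$. Since $|t|=t_++(-t)_+$, we then have $f_G\in\mathcal F_2$. As $f_G\ge0$, it also belongs to $\mathcal F_L$ for every $L\ge2$. Differentiating in $t$ shows that

$$\|\nabla f_G-\nabla f_{G'}\|^2\ge\tfrac1{25}\,\mu\big(\{|t|<G\}\,\triangle\,\{|t|<G'\}\big).\tag{5.2}$$

For the constant $G=\delta^{2/3}$ we have $\|f_G\|^2\le\delta^2/25$. By Markov's inequality, the errors $\zeta_i=-f_G(x_i)$ are allowed with probability at least $24/25$. The data then coincide with those of the zero function. By (5.2), $E_L\ge c\delta^{1/3}$.

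For the other terms take $\zeta=0$. We use Fano's inequality in the following form (cf. [17]). Suppose that $Q\ge16$ functions in $\mathcal F_L$ have gradients at mutual distance at least $2\epsilon$. If the mutual information $\mathcal I$ between a uniformly chosen one and the data is at most $\frac12\log Q$, then $E_L\ge\epsilon$.

*The family.* For an orthogonal projection $P$ of rank $M$ in $\mathbb R^m$, let
$$h:=M^{-1/2},\qquad X_P:=|Pz|-\sqrt M,\qquad G_P:=hX_P .$$
If $a$ is uniform on the unit sphere of the range of $P$, then $h|Pz|=c_M\mathbb E_a|a\cdot z|$ with $c_M\le\sqrt{\pi/2}$. Hence $G_P$ is admissible.

Let $\tau>0$ be a small absolute constant, and suppose $M\le\tau^2m/4$. Independent uniformly distributed projections satisfy $\mathbb E|PP'|^2=M^2/m$. A function on $SO(m)$ that is $1$-Lipschitz in the Frobenius norm exceeds its mean by $v$ with probability at most $e^{-(m-2)v^2/24}$ [15, Theorem 5.17]. We apply this to $U\mapsto|PUP'|$ with $v=\tau\sqrt M/2$. A union bound gives $Q\ge e^{cMd}$ projections such that $|PP'|\le\tau\sqrt M$ for every distinct pair.

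*Separation.* For such a pair put $Y=|Pz|^2-M$ and $Y'=|P'z|^2-M$. Let $\tilde Y$ be $|P(I-P')z|^2$ minus its mean. It is independent of $Y'$. Since
$$|P-(I-P')P(I-P')|\le2\tau\sqrt M,$$
we have $\operatorname{Var}(Y-\tilde Y)\le8\tau^2M$. Thus $|Y-\tilde Y|>\sqrt M/4$ has probability at most $128\tau^2$.

By the central limit theorem, the events $\{Y\ge\sqrt M\}$ and $\{Y'\le0\}$ have probabilities at least some $p_0>0$, uniformly in $M$. For small $\tau$ it follows that
$$\mu\big(Y\ge\tfrac12\sqrt M,\ Y'\le0\big)\ge(p_0-128\tau^2)p_0-128\tau^2\ge p_0^2/2 .$$
On this event $G_P\ge h/5$ and $G_{P'}\le0$. By (5.2), the gradients have distance at least $c\sqrt h$.

*Information.* Gaussian concentration gives $\mu(X_P>v)\le e^{-v^2/2}$ for $v\ge0$. Hence
$$\mathbb E_zf_{G_P}(t,z)^2\le2h^2e^{-t^2/(2h^2)}.$$
A signal with second moment $v$, observed with Gaussian noise of variance $s^2$, carries information at most $\frac12\log(1+v/s^2)$. Applying Jensen's inequality in $z$, and using $h/s\le N$, we find
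$$\mathcal I\le CNh\int_{\mathbb R}\log\big(1+2h^2s^{-2}e^{-v^2/2}\big)\,dv\le CNh\min\{h^2s^{-2},\log^2N\}.$$
Since $\log Q\ge cd/h^2$, Fano's inequality applies whenever
$$h\le h_0:=c_1\max\Big\{\Big(\frac{s^2d}N\Big)^{1/5},\Big(\frac d{N\log^2N}\Big)^{1/3}\Big\}$$
with a small absolute constant $c_1$. Choose $M=\lceil h_0^{-2}\rceil$. Since $N\le d^2$, we have $M\le C(d\log^2d)^{2/3}\le\tau^2m/4$ for $d\ge d_0$. Thus $E_L\ge c\sqrt{h_0}$, which completes the proof. ∎

The exponents $1/6$ and $1/10$ cannot be improved for all dimensions at once, even if the constants may depend on $d$ arbitrarily.

**Theorem 5.2.** *Let $L\ge2$, $d\ge2$, $\delta=0$ and $p:=2(d-1)/(d+3)$. For all sufficiently large $N$,*
$$E_L\ge c_dN^{-1/(2+2p)}\quad\text{if }s=0,\qquad E_L\ge c_dN^{-1/(6+2p)}\quad\text{if }s=1 .$$

*Proof.* Constants may depend on $d$. Let $\varphi\ne0$ be smooth and supported in $(0,1)^m$, with $0\le\varphi\le1$. For $q\in\mathbb N$, $M=q^m$ and $w\in\{0,1\}^M$, put
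$$G_w(z):=h\sum_{j\in\{0,\dots,q-1\}^m}w_j\,\varphi(qz-j).$$
Its derivatives of order $k$ have norm at most $C_khq^k$ in $L^2(\mathbb R^m)$. The Cauchy–Schwarz inequality with the weight $(1+|\omega|/q)^{m+2}$ therefore gives
$$\int(1+|\omega|)^2|\hat G_w(\omega)|\,d\omega\le Chq^{m/2+2}.$$

On the unit cube, Taylor's formula writes $\cos(\omega\cdot z+b)$ as a constant plus an integral of ReLU units with unit inner weights and total mass at most $C(1+|\omega|)^2$. Thus $G_w$ agrees on the cube with such an integral $\tilde G_w$, of mass at most $\Lambda:=Chq^{m/2+2}$.

The function $\tilde G_w$ is $\Lambda$-Lipschitz and vanishes on the boundary of the cube. Subtracting $\Lambda\sum_i((z_i-1)_++(-z_i)_+)$ makes it nonpositive outside the cube and does not change it inside. For $h=cq^{-m/2-2}$ with small $c$, the result is admissible and defines the same function (5.1) as $G_w$. Hence $f_{G_w}\in\mathcal F_L$, and $M$ is of order $h^{-p}$.

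For $M\ge8$ there are at least $2^{M/8}$ words at mutual Hamming distance at least $M/8$ [17, Lemma 2.9]. By (5.2), the corresponding gradients have distance at least $c\sqrt h$.

If $s=0$, then for given $x_i$ the observation takes at most two values, and it vanishes unless $|t_i|<h$. Hence $\mathcal I\le Nh$. If $s=1$, the information bound in the preceding proof gives $\mathcal I\le Nh^3$. Fano's inequality thus applies with $h$ of order $N^{-1/(1+p)}$ and $N^{-1/(3+p)}$, respectively. ∎

Both lower bounds use only one unit in the second hidden layer. Without this unit the rate under random noise is strictly better.

**Proposition 5.3.** *For $\delta=0$ and $s\le1$ we have $E_1\le C(d\log N/N)^{1/6}$, with an absolute constant $C$.*

*Proof.* We may assume that $h:=(d\log N/N)^{1/3}$ is small. For $f,g\in\mathcal F_1$ and $e=g-f$, expanding one factor of $|\nabla e|^2$ into units gives
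$$\|\nabla e\|^2\le2\sup_{|a|=1,\ b\in\mathbb R}\Big|\int_{\{a\cdot x>b\}}a\cdot\nabla e\,d\mu\Big| .$$
Since $|\nabla e|\le2$, we lose only $Ch$ by restricting $a$ to an $h$-net of the sphere and $b$ to $\mathcal O(1/h)$ equally spaced Gaussian quantiles. This leaves at most $e^{Cd\log N}$ pairs. We lose another $Ch$ by replacing the indicator with $\chi(a\cdot x)$, where $\chi(u)=\min\{1,(u-b)_+/h\}$. Integration by parts then yields

$$\|\nabla e\|^2\le Ch+2\max_{a,b}|\langle e,\psi_{a,b}\rangle|,\qquad\psi_{a,b}(x):=(a\cdot x)\chi(a\cdot x)-\chi'(a\cdot x).\tag{5.3}$$

As $\psi_{a,b}$ has mean zero, the variables $(y_{2i}-y_{2i-1})\psi_{a,b}(x_{2i})$ are independent unbiased estimates of $\langle f,\psi_{a,b}\rangle$. The function $f$ is $1$-Lipschitz and has variance at most $1$. Hence, given $a\cdot x_{2i}=u$, the first factor has second moment at most $C(1+u^2)$. The estimates therefore have variance at most $C/h$.

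Split them into about $Cd\log N$ groups and take the median of the group means. By the inequalities of Chebyshev and Hoeffding, with probability at least $0.9$ this estimates all the numbers $\langle f,\psi_{a,b}\rangle$ within
$$C\big(d\log N/(Nh)\big)^{1/2}=Ch.$$
Choose $g\in\mathcal F_1$ matching these estimates within the same tolerance. On this event such a function exists, namely $f$, and (5.3) gives $\|\nabla g-\nabla f\|^2\le Ch$. ∎
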